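# Tight Convergence Analysis of STORM Under Arbitrary Momentum Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2026a) showed that stochastic recursive momentum (STORM) matches the rates of SGD without average smoothness. Their nonconvex bound grows like $(1-\beta)^{-3}$ in the momentum $\beta$, and their convex bounds require $\beta=O(1/T)$. We analyze the same recursion, under the same assumptions, for every momentum schedule. One explicit quantity, the *capacity* of the schedule, gives upper and lower bounds for nonconvex, convex, strongly convex and Polyak–Łojasiewicz (PL) objectives. For constant momentum and small target accuracy, the optimal number of iterations in all four classes is that of SGD times $\Theta(\log(1+\frac1{1-\beta}))$. The upper bounds use predetermined stepsizes, some of which are zero. The lower bounds cover adaptive stepsizes, including exact line search. Zero stepsizes are essential: without them the factor is $\Omega((1-\beta)^{-2})$.

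## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}F(x),\tag{1}$$

where $F$ is $L$-smooth and is accessed through unbiased stochastic gradients $g(x,\xi)$ of variance at most $\sigma^2$. An output has *accuracy* $\varepsilon$ if its expected error is at most $\varepsilon$. The error is $\|\nabla F(x)\|$ for nonconvex objectives and $F(x)-F^*$ otherwise.

STORM (Cutkosky & Orabona, 2019) sets $d_0=g(x_0,\xi_0)$ and iterates

$$x_{t+1}=x_t-\eta_td_t,\qquad d_{t+1}=g(x_{t+1},\xi_{t+1})+\beta_{t+1}\big(d_t-g(x_t,\xi_{t+1})\big),\tag{2}$$

with stepsizes $\eta_t\ge0$ and momenta $\beta_t=1-a_t\in[0,1]$. Under average smoothness, taking $a_t$ of order $t^{-2/3}$ improves the nonconvex rate from $T^{-1/4}$ to $T^{-1/3}$.

Jiang et al. (2026a) analyze (2) without average smoothness, but their guarantees do not reach such momenta. For constant $\beta$, their Theorem 3 bounds the mean squared gradient by

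$$\frac{2\Delta_0}{\eta T}+\frac{1+\beta}{(1-\beta)^3}L\eta\sigma^2 ,$$

where $\Delta_0$ is the initial gap. This does not tend to zero once $1-\beta\le T^{-1/3}$. Their convex and strongly convex results (Theorems 6–8) take $\beta=O(1/T)$, where STORM is close to SGD. Their PL result retains average smoothness.

We prove the following.

- *For every momentum schedule*, we give guarantees for all four classes in terms of a capacity $\mathsf C_T$. The function-gap guarantees hold for the last iterate.
- *For every schedule and adaptive stepsizes*, we show that this much capacity is necessary. In particular, when $\varepsilon$ is below a small multiple of $\min\{\sigma,\sqrt{L\Delta_0}\}$, nonconvex accuracy $\varepsilon$ is attainable if and only if $\mathsf C_T(\sigma^2/\varepsilon^2)\gtrsim L\Delta_0/\varepsilon^2$.
- *For constant momentum*, with $U=\sigma^2/\varepsilon^2$ and $V=1/(1-\beta)$, the nonconvex complexity in this range is

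$$\Theta\Big(\frac{L\Delta_0}{\varepsilon^2}\,\max\{U,V\}\,\log\big(1+\min\{U,V\}\big)\Big).$$

The rate $T^{-1/4}$ thus survives, up to a necessary logarithm, until $1-\beta=T^{-1/2}$. The exponent $1/4$ itself cannot be improved by any method (Arjevani et al., 2023).

**Table 1.** Iterations needed without average smoothness, for constant momentum and small $\varepsilon$. Here $V=1/(1-\beta)$. The parameters $N$ and $U$ are used throughout the paper.

| Objective | $N$ | $U$ | Jiang et al. (2026a) | This paper, all $\beta<1$ |
|---|---|---|---|---|
| Nonconvex | $L\Delta_0/\varepsilon^2$ | $\sigma^2/\varepsilon^2$ | $O(NUV^3)$ | $\Theta(NU\log(1+V))$ |
| Convex | $LR^2/\varepsilon$ | $\sigma^2/(L\varepsilon)$ | $O(NU)$ for $\beta=O(1/T)$ | $\Theta(NU\log(1+V))$ |
| $\lambda$-strongly convex | $L/\lambda$ | $\sigma^2/(L\varepsilon)$ | $O(NU)$ for $\beta=O(1/T)$ | $\Theta(NU\log(1+V))$ |
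| $\mu$-PL | $L/\mu$ | $\sigma^2/(\mu\varepsilon)$ | not covered | $\Theta(NU\log(1+V))$ |

An intermediate inequality in their nonconvex proof yields $V^2$ in place of $V^3$. Theorem 10 shows that no analysis with strictly positive stepsizes can improve on $V^2$.

## 2 Related work

**STORM with and without average smoothness.** SGD attains the rate $T^{-1/4}$ (Ghadimi & Lan, 2013). SPIDER (Fang et al., 2018) and, up to logarithms, STORM attain $T^{-1/3}$ with smooth stochastic gradients. The closest work is Jiang et al. (2026a). Our auxiliary sequence extends their shifted iterate to varying stepsizes and momenta. Jiang et al. (2026b) obtain both rates with one output by running several methods and validating their candidates. Our question is what recursion (2) itself achieves with a given momentum schedule.

**Last iterates of stochastic gradient methods.** We use the moving comparator of Zamani & Glineur (2023) and Liu & Zhou (2024), and adapt their linearly decaying stepsizes. The rate $L\sigma^2/(\mu^2T)$ for SGD under the PL condition is classical; see Karimi et al. (2016). Steps longer than $1/L$ accelerate convex gradient descent (Altschuler & Parrilo, 2025), and arXiv:2612.38556 studies such schedules for SGD. Our convex lower bounds therefore treat short and unrestricted steps separately.

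**Lower bounds.** Objectives that reveal one coordinate at a time are used by Carmon et al. (2020), Arjevani et al. (2023) and, under the PL condition, Yue et al. (2023). Drori & Shamir (2020) use orthogonal noise vectors against SGD. None of these bounds depends on momentum. We combine the two ideas in a chain that advances only after the noise in the iterate has been averaged out.

## 3 Assumptions

Assumptions 1 and 2 are always in force. Average smoothness is never assumed.

**Assumption 1 (Standard smoothness).** $\nabla F$ is $L$-Lipschitz, and $F^*=\inf F$ is finite.

**Assumption 2 (Stochastic oracle).** The samples $\xi_t$ are i.i.d. For every $x$, the noise $\zeta(x,\xi)=g(x,\xi)-\nabla F(x)$ has mean zero and $\mathbb E\|\zeta(x,\xi)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 3 (Convexity).** $F$ is convex and has a minimizer $x^*$.

**Assumption 4 (Strong convexity).** $F-\frac\lambda2\|\cdot\|^2$ is convex, where $\lambda>0$.

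**Assumption 5 (PL condition).** $\|\nabla F(x)\|^2\ge2\mu(F(x)-F^*)$ for all $x$, where $0<\mu\le L$.

We write $\Delta_0$ and $R$ for upper bounds on $F(x_0)-F^*$ and $\|x_0-x^*\|$. The momentum schedule is deterministic, with $\beta_0=0$. Every iteration uses one sample and counts toward $T$, even if its stepsize is zero.

## 4 Convergence under Arbitrary Momentum

When the iterate moves, the correction in (2) can add noise of size $\sigma$, however short the step. When $\eta_t=0$, the estimator simply averages in a new sample. We first measure how much averaging a schedule permits.

A *window* is a set $I=\{s,\dots,t\}$ of consecutive times. Its weights

$$p_s=\prod_{l=s+1}^t\beta_l,\qquad p_j=a_j\prod_{l=j+1}^t\beta_l\quad(s<j\le t)$$

sum to one. Its *memory* and *effective sample size* are

$$b(I)=\prod_{l\in I}\beta_l,\qquad n(I)=\Big(\sum_{j\in I}p_j^2\Big)^{-1}.$$

Thus $1\le n(I)\le|I|$ and $b(I)\le p_s\le n(I)^{-1/2}$. Extending $I$ to the left splits $p_s$ into parts, so it cannot decrease $n$ or increase $b$.

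Call $I$ *fresh* if $b(I)\le\frac12$. The *capacity* of a time interval $J$ at level $u>0$ is

$$\mathsf C_J(u)=\max\Big\{\sum_k\min\{1,n(I_k)/u\}:\ I_k\subseteq J\text{ disjoint fresh windows}\Big\}.\tag{3}$$

We write $\mathsf C_T$ when $J=\{0,\dots,T-1\}$. Capacity is superadditive over disjoint intervals, and

$$\mathsf C_J(u)\le|J|/u,\qquad \mathsf C_J(u)\ge\min\{1,u'/u\}\,\mathsf C_J(u').\tag{4}$$

Let $I_0,I_1,\dots$ be consecutive windows starting at time $0$, with memories $b_k$ and effective sizes $n_k$. Suppose the stepsize is $h_k$ at the last time of $I_k$ and zero elsewhere. Let $y_k$ be the iterate during $I_k$, and put $g_k=\nabla F(y_k)$, $e_k=d_{\max I_k}-g_k$ and $e_{-1}=0$. Unrolling (2) gives

$$y_{k+1}=y_k-h_k(g_k+e_k),\qquad e_k=b_ke_{k-1}+\nu_k,\tag{5}$$

$$\nu_k=\sum_{j\in I_k}p_j\,\zeta(y_k,\xi_j)-b_k\,\zeta(y_{k-1},\xi_{\min I_k}).\tag{6}$$

**Lemma 1.** Suppose the windows and stepsizes are deterministic and all windows are fresh. Take any $m$ consecutive windows and number them $0,\dots,m-1$. Define

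$$W_k=\sum_{j=k}^{m-1}h_j\,b_{k+1}\cdots b_j,\qquad z_k=y_k-b_kW_ke_{k-1},\qquad z_m=y_m,\qquad \rho_k=\frac{\sigma^2W_k^2}{n_k}.$$

Then $z_{k+1}=z_k-h_kg_k-W_k\nu_k$, where $\nu_k$ has mean zero given the samples before $I_k$. Moreover,

$$\mathbb E\|W_k\nu_k\|^2\le4\rho_k,\qquad \mathbb E\|y_k-z_k\|^2\le6\rho_k,$$

and every nonnegative nondecreasing sequence $\omega_k$ satisfies

$$\sum_k\omega_k\rho_k\le16\sigma^2\sum_k\omega_k\frac{h_k^2}{n_k}.\tag{7}$$

**Choice of windows.** Given $u$, take a maximizing family in (3). Extend each window to the left until it meets its predecessor or time $0$. Put

$$\theta_k=\min\{1,n_k/u\},\qquad \Theta_k=\sum_{j\ge k}\theta_j .$$

All stepsizes after the last window are zero.

### 4.1 Nonconvex Objectives

**Theorem 2.** Fix any momentum schedule and any $u>0$. Use $h_k=\theta_k/(2L)$, and let $\hat x=y_k$ with probability proportional to $\theta_k$, independently of the run. Then

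$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{8L\Delta_0}{\mathsf C_T(u)}+\frac{128\sigma^2}{u}.$$

**Remark.** If all $\beta_t\le\frac12$, single times are fresh windows, and they attain $\mathsf C_T(u)=T/u$ for $u\ge1$. Optimizing $u$ recovers the rate of Jiang et al. (2026a), with no zero stepsizes.

**Core of the analysis.** By (7), a fresh window behaves like an independent batch of $n_k$ samples. Neighboring windows may have very different sizes. This is harmless because $b_k\le n_k^{-1/2}$: a window that averages well also forgets well.

### 4.2 Convex Objectives

**Theorem 3.** Under Assumption 3, fix any momentum schedule and any $u>0$. With $h_k=(\Theta_k^2-\Theta_{k+1}^2)/(4L\Theta_0)$,

$$\mathbb E[F(x_T)-F^*]\le\frac{4LR^2}{\mathsf C_T(u)}+\frac{192\sigma^2}{Lu}.$$

**Remark.** For all $\beta_t\le\frac12$, this gives $O(LR^2/T+\sigma R/\sqrt T)$ with positive stepsizes. Jiang et al. compare two trajectories whose distance can grow like $\beta\sigma\sum_t\eta_t$, which leads them to $\beta=O(1/T)$. The distance in Lemma 1 does not accumulate.

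### 4.3 Strongly Convex and PL Objectives

**Theorem 4.** Let $\kappa=L/\lambda$ under Assumption 4, or $\kappa=L/\mu$ under Assumption 5. Let $u>0$ and $0<r\le\frac14$. Suppose $\{0,\dots,T-1\}$ splits into consecutive intervals $J_1,\dots,J_\ell$ with $\mathsf C_{J_i}(2^{i-\ell}u)\ge8\kappa/r$. Then predetermined stepsizes in $[0,\frac1{2L}]$ achieve

$$\mathbb E[F(x_T)-F^*]\le r^\ell\Delta_0+\begin{cases}384\,\sigma^2/(Lu)&\text{under Assumption 4},\\ 160\,\sigma^2/(\mu u)&\text{under Assumption 5}.\end{cases}$$

**Remark.** The estimator is not reset between intervals. For $\beta_t\le\frac12$, the strongly convex complexity is $O(\kappa\log(\Delta_0/\varepsilon)+\sigma^2/(\lambda\varepsilon))$. The first term replaces the polynomial initialization term in Theorem 8 of Jiang et al. (2026a).

## 5 Lower Bounds

A *stepsize rule* chooses $\eta_t\ge0$ from the oracle answers received so far and a random seed with countably many values. It may know $F$ completely.

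Our instances live on $\mathbb R^M\times\mathbb R^D$ with $D=4T^2$. We write $x=(x',x'')$ and start from $x_0''=0$. Let $\mathcal Z$ consist of the vectors $\pm\sigma$ times a basis vector of the second factor.

Given $F$ and a rule, let $\mathcal X$ be the set of points reachable in $T$ iterations when all noise vectors lie in $\mathcal Z$. This set is countable. A sample is a family $(\xi(x))_{x\in\mathcal X}$ of independent uniform elements of $\mathcal Z$. We set $\zeta(x,\xi)=\xi(x)$ on $\mathcal X$ and $\zeta=0$ elsewhere, so Assumption 2 holds.

The run reads at most $2T$ values $\xi_t(x)$, each uniform given the earlier ones. Let $\mathcal E$ be the event that they are pairwise orthogonal. Then

$$\Pr(\mathcal E)\ge1-\tbinom{2T}{2}/D\ge\tfrac12 .$$

Call $t$ a *move* if $x_{t+1}\ne x_t$. At other times we may set $\eta_t=0$ without changing the run. Hence (5)–(6) hold pathwise for the windows that end at the moves. Since $y_k\ne y_{k-1}$, on $\mathcal E$ we have

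$$\langle\nu_k,\nu_l\rangle=0\quad(k\ne l),\qquad \|\nu_k\|^2\ge\sigma^2/n_k.\tag{8}$$

**Lemma 5.** On $\mathcal E$, let $c_0,\dots,c_j$ be real numbers such that, for some $i\le j$,

$$c_i,\dots,c_j\ge0,\qquad\sum_{k=i}^jc_k\ge\tfrac14,\qquad\Big\|\sum_{k=0}^jc_ke_k\Big\|^2\le\frac{\sigma^2}S .$$

Suppose either $K=1$, or $K\ge1$ and $c_i,\dots,c_j\le1/K$. If $S\ge\max\{K,1280\}$, then $\mathsf C_{I_i\cup\dots\cup I_j}(S/K)\ge K/800$.

Below, $c$ is a sufficiently small and $C$ a sufficiently large absolute constant.

### 5.1 Nonconvex and PL Objectives

**Theorem 6.** Consider the nonconvex class, or the PL class with $\Delta_0\ge12\varepsilon$. Suppose $N,U\ge C$ and $\mathsf C_T(U)\le cN$. Then some objective in the class has the following property. For every stepsize rule there is an oracle under which, with probability at least $\frac12$, all of $x_0,\dots,x_T$ have error at least $3\varepsilon$.

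**Remark.** By (4) and Theorem 2, capacity of order $N$ at level $U$ also suffices. The same holds in the PL class with $\Delta_0=12\varepsilon$, by Theorem 4 with $\ell=1$ and $r=1/24$.

The proof is pathwise, so it remains valid when the rule also chooses the momenta. Since $\mathsf C_T(U)\le T/U$, every version of (2) needs $\Omega(L\sigma^2/(\mu^2\varepsilon))$ iterations on PL objectives. Average smoothness therefore cannot be removed from the $\sigma^2/(\mu T)$ guarantee of Jiang et al. (2026a).

**Core of the analysis.** The objective leads the iterates past successive vertices of a cube. A new coordinate becomes active only in a small ball around a vertex, and the ball also constrains $x''$. Each visit requires a weighted average of the errors to be small. By Lemma 5, this consumes a constant amount of capacity.

### 5.2 Convex and Strongly Convex Objectives

**Theorem 7.** Consider the convex class, or the strongly convex class with $\Delta_0\ge12\varepsilon$, and suppose $N,U\ge C$. Some quadratic in the class has the following property. For every stepsize rule there is an oracle under which, with probability at least $\frac12$:

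(a) If $\mathsf C_T(U)\le cN$ and all $\eta_t\le1/L$, every convex combination of $x_0,\dots,x_T$ has error at least $3\varepsilon$.

(b) If $\mathsf C_T(NU)\le c$, every iterate has error at least $3\varepsilon$, however long the steps are.

**Remark.** Part (a) matches Theorem 3, and Theorem 4 with $\ell=1$.

## 6 Constant and Decaying Momentum

We now evaluate the capacity. Define

$$\Gamma(u,v)=\max\{u,v\}\log\big(1+\min\{u,v\}\big).$$

**Lemma 8.** Let $u,v\ge1$ and $\Gamma=\Gamma(u,v)$.

(a) If $1/v\le a_t\le2/v$ on $J\setminus\{0\}$ and $|J|\ge4\Gamma$, then $\mathsf C_J(u)\ge|J|/(16\Gamma)$.

(b) If $1/v\le a_t\le\frac12$ for $1\le t<T$, then $\mathsf C_T(u)\le\frac2u+\frac{12v}\Gamma\sum_{t=1}^{T-1}a_t$.

In the next three theorems, $\beta_t=\beta\in[0,1)$ for $t\ge1$, and $V=1/(1-\beta)$. Let $T^*$ be the least horizon at which some stepsize rule, returning one of its iterates, has accuracy $\varepsilon$ on the whole class. All hidden constants are absolute.

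**Theorem 9.** Suppose $N,U\ge C$.

(a) For nonconvex objectives, $T^*=\Theta(N\,\Gamma(U,V))$.

(b) For convex objectives, the same formula holds among rules with $\eta_t\le1/L$. If $U\ge V$, it holds among all rules.

(c) For strongly convex and PL objectives with $\Delta_0\ge12\varepsilon$,

$$T^*=O\big(N\,(U+V\log(\Delta_0/\varepsilon))\log(1+V)\big).$$

If $U\ge V\log(\Delta_0/\varepsilon)$, then $T^*=\Theta(NU\log(1+V))$.

**Remark.** Fix $L,\Delta_0,\sigma$ and $0<\vartheta<1$. For $1-\beta=T^{-\vartheta}$, the best worst-case expected gradient norm has order

$$\max\Big\{\Big(\frac{\log T}T\Big)^{1/4},\ \Big(\frac{\log T}{T^{1-\vartheta}}\Big)^{1/2}\Big\}.$$

Theorem 3 of Jiang et al. (2026a) gives $T^{-(1-3\vartheta)/4}$.

Lemma 8 also covers the schedule $a_t=(t+2)^{-2/3}$ that they use under average smoothness: take $v=(T+2)^{2/3}$ and apply part (a) to the second half of the run. By Theorems 2 and 6, its optimal rate without average smoothness is $\Theta(T^{-1/6}\sqrt{\log T})$.

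**Theorem 10 (Positive stepsizes).** In each class of Theorem 9, with $N,U\ge C$, a rule with $\eta_t>0$ for all $t$ needs $\Omega(NUV^2)$ iterations.

The last result extends the nonconvex formula to low noise. Since $\Gamma(U,V)\le UV$, its upper bound is never of larger order than the earlier $N(1+UV^3)$.

**Theorem 11 (Low noise).** For nonconvex objectives with $N\ge C$ and any $U>0$,

$$T^*=O\big(N(1+\Gamma(U,V))\big).$$

If $U\le C$ and $NU\ge C'\log(1+V)$, with $C'$ a sufficiently large absolute constant, this is tight among rules with $\eta_t\le1/L$.

## 7 Conclusion

Without average smoothness, the performance of STORM is governed by the capacity of its momentum schedule. At small target accuracy, constant momentum costs a logarithm of $1/(1-\beta)$ in all four classes. This cost is unavoidable, and attaining it requires iterations in which the point stays fixed. We have not determined the low-noise complexity for general schedules, or the convex complexity with long steps when $U<V$.

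## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
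- W. Jiang, Y. Wang, W. Yang, R. Yan, L. Zhang and Z. Li. Convergence analysis of STORM under different geometries. arXiv:2610.01599, 2026a.
- W. Jiang, Y. Wang, S. Yang, L. Zhang and Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026b.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.
- P. Yue, C. Fang and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
- M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
- *A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization.* arXiv:2612.38556, 2026.

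## Appendix A. Proof of Lemma 1

Let $\mathcal F_k$ be generated by the samples before $I_k$. Then $y_{k-1},y_k,e_{k-1},z_k$ are $\mathcal F_k$-measurable. Their second moments are finite by induction.

Given $\mathcal F_k$, the terms of (6) that use different samples are independent and centered. With $s=\min I_k$, this gives

$$\mathbb E[\|\nu_k\|^2\mid\mathcal F_k]\le\sigma^2\Big((p_s+b_k)^2+\sum_{j>s}p_j^2\Big)\le\frac{4\sigma^2}{n_k}.\tag{9}$$

Hence $\mathbb E\|e_k\|^2\le\frac14\mathbb E\|e_{k-1}\|^2+4\sigma^2$. It follows that $\mathbb E\|e_k\|^2\le6\sigma^2$ for every window, including those before the selected ones. Together with $b_k^2\le1/n_k$, this proves both moment bounds.

Put $W_m=0$, so that $W_k=h_k+b_{k+1}W_{k+1}$. By (5),

$$z_{k+1}=y_k-h_kg_k-W_ke_k=z_k-h_kg_k-W_k\nu_k .$$

For $j>k$ we have $b_{k+1}\cdots b_j\le2^{1-(j-k)}n_j^{-1/2}$. Since $n_k\ge1$, Cauchy–Schwarz gives

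$$\frac{W_k^2}{n_k}\le\Big(\sum_{j\ge k}2^{1-(j-k)}\frac{h_j}{\sqrt{n_j}}\Big)^2\le8\sum_{j\ge k}2^{-(j-k)}\frac{h_j^2}{n_j}.$$

Multiply by $\sigma^2\omega_k$, use $\omega_k\le\omega_j$, and sum over $k$ to obtain (7). ∎

## Appendix B. Proof of Theorems 2–4

All stepsizes in this section satisfy $h_k\le1/(2L)$.

**Proof of Theorem 2.** Smoothness and Lemma 1 give

$$\mathbb EF(z_{k+1})\le\mathbb E\Big[F(z_k)-h_k\langle\nabla F(z_k),g_k\rangle+\tfrac{Lh_k^2}2\|g_k\|^2\Big]+2L\rho_k .$$

Use $2\langle f,g\rangle=\|f\|^2+\|g\|^2-\|f-g\|^2$ and $\mathbb E\|\nabla F(z_k)-g_k\|^2\le6L^2\rho_k$. This yields

$$\mathbb EF(z_{k+1})\le\mathbb E\Big[F(z_k)-\tfrac{h_k}2\|\nabla F(z_k)\|^2-\tfrac{h_k}4\|g_k\|^2\Big]+4L\rho_k.\tag{10}$$

Here $z_0=x_0$ and $h_k/n_k\le1/(2Lu)$. Summing, and applying (7) with $\omega_k=1$,

$$\tfrac14\sum_kh_k\,\mathbb E\|g_k\|^2\le\Delta_0+\frac{32\sigma^2}u\sum_kh_k .$$

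Divide by $\frac14\sum_kh_k\ge\mathsf C_T(u)/(8L)$. ∎

**Proof of Theorem 3.** We allow the selected windows to be preceded by other fresh windows, as Theorem 4 will require.

*One step.* Let $x$ be square integrable and $\mathcal F_k$-measurable. Smoothness and convexity at $y_k$ give

$$F(z_{k+1})-F(x)\le\langle g_k,z_{k+1}-x\rangle+\tfrac L2\|z_{k+1}-y_k\|^2 .$$

Lemma 1 gives

$$\mathbb E\big[\|z_{k+1}-x\|^2+2h_k\langle g_k,z_{k+1}-x\rangle\big]\le\mathbb E\|z_k-x\|^2-h_k^2\,\mathbb E\|g_k\|^2+4\rho_k,$$

$$\mathbb E\|z_{k+1}-y_k\|^2\le2h_k^2\,\mathbb E\|g_k\|^2+16\rho_k .$$

Since $Lh_k\le\frac12$, these combine to

$$\mathbb E\big[\|z_{k+1}-x\|^2+2h_k(F(z_{k+1})-F(x))\big]\le\mathbb E\|z_k-x\|^2+12\rho_k.\tag{11}$$

*The last iterate.* Let $H_k=\sum_{j\ge k}h_j=\Theta_k^2/(4L\Theta_0)$. Define

$$\bar z_0=x^*,\qquad \bar z_{k+1}=\frac{H_{k+1}\bar z_k+h_kz_{k+1}}{H_k},\qquad \Phi_k=\mathbb E\Big[F(\bar z_k)+\frac{\|z_k-\bar z_k\|^2}{2H_k}\Big].$$

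Then $\bar z_m=y_m$, and we put $\Phi_m=\mathbb EF(y_m)$. Note that $z_{k+1}-\bar z_{k+1}=\frac{H_{k+1}}{H_k}(z_{k+1}-\bar z_k)$. Convexity, followed by (11) with $x=\bar z_k$, gives

$$\Phi_{k+1}\le\mathbb E\Big[F(\bar z_k)+\frac{2h_k(F(z_{k+1})-F(\bar z_k))+\|z_{k+1}-\bar z_k\|^2}{2H_k}\Big]\le\Phi_k+\frac{6\rho_k}{H_k}.$$

Also $\mathbb E\|z_0-x^*\|^2\le2\mathbb E\|y_0-x^*\|^2+12\rho_0$. Summing gives

$$\mathbb E[F(y_m)-F^*]\le\frac{\mathbb E\|y_0-x^*\|^2}{H_0}+12\sum_k\frac{\rho_k}{H_k}.$$

Since $h_k\le\theta_k\Theta_k/(2L\Theta_0)$, we have $h_k^2/(n_kH_k)\le\theta_k/(Lu\Theta_0)$. Applying (7) with $\omega_k=1/H_k$ proves

$$\mathbb E[F(y_m)-F^*]\le\frac{4L\,\mathbb E\|y_0-x^*\|^2}{\Theta_0}+\frac{192\sigma^2}{Lu}.\tag{12}$$

The theorem is the case $y_0=x_0$. ∎

**Proof of Theorem 4.** In each $J_i$, choose a maximizing family at level $u_i=2^{i-\ell}u$. Extend all windows to the left so that they are consecutive. We apply Lemma 1 separately to the windows of each stage, for which $\Theta_0\ge8\kappa/r$. Let $\delta_i$ be the expected gap after stage $i$.

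*Strong convexity.* Use the stepsizes of Theorem 3 within each stage. Since $\mathbb E\|y_0-x^*\|^2\le2\delta_{i-1}/\lambda$, inequality (12) gives

$$\delta_i\le r\delta_{i-1}+\frac{192\sigma^2}{Lu_i}.$$

*The PL condition.* Use $h_k=\theta_k/(2L)$. By (10),

$$\mathbb E[F(z_{k+1})-F^*]\le(1-\mu h_k)\,\mathbb E[F(z_k)-F^*]+4L\rho_k .$$

Smoothness, Young's inequality and $\|\nabla F\|^2\le2L(F-F^*)$ give

$$F(z_0)-F^*\le2(F(y_0)-F^*)+L\|z_0-y_0\|^2 .$$

The products $\Pi_k=\prod_{j\ge k}(1-\mu h_j)$ are nondecreasing, and $\sum_k\mu h_k\Pi_{k+1}\le1$. Unrolling the recursion and applying (7),

$$\delta_i\le2\Pi_0\delta_{i-1}+10L\sum_k\Pi_{k+1}\rho_k\le2e^{-4/r}\delta_{i-1}+\frac{80\sigma^2}{\mu u_i}.$$

Here $2e^{-4/r}\le r$. In both cases, the result follows by unrolling over the stages, because $\sum_i(2r)^{\ell-i}\le2$. ∎

## Appendix C. Proof of Lemma 5

The coefficient of $\nu_k$ in $\sum_lc_le_l$ is $W_k=\sum_{l=k}^jc_l\,b_{k+1}\cdots b_l$. For $k\ge i$, all its terms are nonnegative. By (8),

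$$\sum_{k=i}^j\frac{W_k^2}{n_k}\le\frac1S.\tag{13}$$

Split $i,\dots,j$ from left to right into groups, closing a group as soon as the product of its $b_k$ is at most $\frac12$. At most one final group remains open. For a group $G$, put $E_G=\sum_{k\in G}W_k^2/n_k$. Its *head* consists of all its indices except the closing one, if there is one.

*Heads.* Suppose the head is nonempty and starts at $k$. Then $b_k>\frac12$, so $n_k<4$. All products of memories within the head exceed $\frac12$. Therefore

$$\sum_{l\in\text{head}}c_l\le2W_k\le4\sqrt{E_G}.$$

*Closing indices.* Suppose $G$ closes at $k$. The union of its windows is fresh and extends $I_k$ to the left. Its effective size $n_G$ is thus at least $n_k$, and

$$c_k\le W_k\le\sqrt{n_GE_G}.$$

*Summation.* Under either hypothesis on $K$, replacing each closing coefficient by $\min\{c_k,1/K\}$ leaves the sum of $c_i,\dots,c_j$ at least $\frac14$. Apply $\sqrt{nE}\le SE/80+20n/S$ to both bounds above. By (13),

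$$\frac14\le\frac5{80}+\frac{80}S+\sum_{G\text{ closed}}\Big(\frac{80}S+20\min\Big\{\frac1K,\frac{n_G}S\Big\}\Big).$$

The assumptions on $S$ give $80/S\le1/16$ and $1/S\le\min\{1/K,n_G/S\}$. Hence

$$\sum_{G\text{ closed}}\min\{1,Kn_G/S\}\ge K/800 .$$

The closed groups give disjoint fresh windows, which proves the lemma. ∎

The following lemma supplies suitable coefficients even when steps are long.

**Lemma 12.** Suppose $\nabla_{x''}F(x)=\phi(x)x''$ with $0\le\phi\le\bar\phi$. Put

$$c_k=\bar\phi\,h_k\prod_{l=k+1}^j(1-h_l\phi(y_l)).$$

Then $\sum_{k\le j}c_ke_k=-\bar\phi\,y''_{j+1}$. If $\bar\phi\sum_{k=i_0}^jh_k\ge\frac12$, there is $i\ge i_0$ with $c_i,\dots,c_j\ge0$ and $\sum_{k=i}^jc_k\ge\frac14$.

*Proof.* The identity follows from (5) and $x_0''=0$. Take the largest $i$ with $\bar\phi\sum_{k=i}^jh_k\ge\frac12$. For $k\ge i$, the product defining $c_k$ is at least $1-\bar\phi\sum_{l=i+1}^jh_l>\frac12$. ∎

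## Appendix D. Proof of Theorem 6

*The objective.* Define $q:\mathbb R\to\mathbb R$ by $q(1)=0$ and

$$q'(s)=\begin{cases}-|s|,&s\le\frac12,\\ s-1,&s\ge\frac12.\end{cases}$$

Then $q\ge0$, $q(0)=\frac14$, and $q\ge\frac18$ on $(-\infty,\frac12]$. Put

$$F_0(x)=\sum_{i=1}^Mq(x_i')+\tfrac12\|x''\|^2 .$$

Call the points of $\{0,1\}^M\times\{0\}$ *vertices*, and let $\varrho(x)$ be the distance to the nearest one. The function $F_0$ is $1$-smooth, with

$$\|\nabla F_0\|=\varrho,\qquad F_0\le M/4+\varrho^2/2 .$$

The open balls of radius $\frac12$ around the vertices are disjoint. Let $z^*$ be the vertex whose first $M$ coordinates equal one. For any other vertex $z$, let $i(z)$ be its first zero coordinate. In the ball around $z$, write $w=x-z$ and $A=\frac14-\|w\|^2$, and set

$$F(x)=F_0(x)-w_{i(z)}A^2 .$$

Elsewhere, including the ball around $z^*$, set $F=F_0$. Start at $x_0=0$.

*Smoothness and the PL condition.* In a modified ball, with $i=i(z)$ and basis vector $\mathbf e_i$,

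$$\nabla F=\nabla F_0-A^2\mathbf e_i+4w_iA\,w,\qquad|4w_iA|\le\tfrac12.\tag{14}$$

The modification and its gradient vanish on the boundary of the ball. Its Hessian is

$$4A(\mathbf e_iw^\top+w\mathbf e_i^\top+w_iI)-8w_iww^\top,$$

of norm at most $\frac52$. Hence $F$ is $4$-smooth. The modification has absolute value at most $\frac1{32}$, and $F_0\ge\frac18$ on its support. So $F^*=F(z^*)=0$, while $F(0)=M/4$.

In (14), $\partial_iF_0\le0$, and therefore $\|\nabla F\|\ge\max\{\varrho,A^2\}-\varrho/2$. If $\varrho\le\frac1{20}$, then $A^2\ge\frac1{20}$. Thus, everywhere outside the ball around $z^*$,

$$\|\nabla F\|\ge\tfrac12\max\{\varrho,\tfrac1{20}\},\qquad F\le\tfrac M2+\tfrac{\varrho^2}2\le1000M\|\nabla F\|^2 .$$

Inside that ball, $F=\frac12\|\nabla F\|^2$. So $F$ satisfies the PL condition with constant $1/(2000M)$. If at least $M/2$ coordinates of $x'$ vanish, then

$$\|\nabla F(x)\|\ge\tfrac1{40},\qquad F(x)\ge\tfrac M8-\tfrac1{32}\ge\tfrac M{16}.\tag{15}$$

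*Each new coordinate consumes capacity.* The definition of $q$ and (14) give three facts.

1. $\nabla_{x''}F=\phi(x)x''$ with $0\le\phi\le2$.
2. If $|x_r'|\le\frac12$, then $|\partial_rF(x)|\le1$.
3. If $x_r'=0$ and $\partial_rF(x)\ne0$, then $x$ lies in a ball with $i(z)=r$. In particular, $x_1',\dots,x_{r-1}'>\frac12$ and $\|x''\|<\frac12$.

The coordinates $x'$ receive no noise. Let $k_r$ be the move that first makes coordinate $r$ nonzero. By fact 3, these moves occur in strictly increasing order.

Suppose $k_{r+1}$ exists. Coordinate $r$ is zero at $y_{k_r}$ and exceeds $\frac12$ at $y_{k_{r+1}}$. Applying fact 2 until this coordinate first leaves $[-\frac12,\frac12]$ gives

$$\sum_{k=k_r}^{k_{r+1}-1}h_k\ge\tfrac12 .$$

Also $\|2y''_{k_{r+1}}\|\le1$, by fact 3.

Assume $\sigma^2\ge1280$ and work on $\mathcal E$. Apply Lemma 12 with $\bar\phi=2$, and then Lemma 5 with $K=1$ and $S=\sigma^2$. The windows $k_r,\dots,k_{r+1}-1$ have total capacity at least $1/800$ at level $\sigma^2$.

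These ranges are disjoint for different $r$. Hence at most $1+800\,\mathsf C_T(\sigma^2)$ coordinates of $x'$ ever become nonzero. If $M\ge4$ and $\mathsf C_T(\sigma^2)\le M/3200$, then (15) holds at every iterate.

*Scaling.* For $G>0$, consider

$$\tilde F(x)=\frac{4G^2}L\,F\Big(\frac{Lx}{4G}\Big).$$

It is $L$-smooth, has initial gap $G^2M/L$, and has PL constant $L/(8000M)$. A run on $\tilde F$ is a rescaled run on $F$ with noise level $\sigma/G$ and stepsizes $L\eta_t/4$. Choose

$$\text{nonconvex: }\ G=120\varepsilon,\quad M=\lfloor L\Delta_0/G^2\rfloor;\qquad\text{PL: }\ M=\lfloor L/(8000\mu)\rfloor,\quad G^2=12L\varepsilon/M .$$

In both cases $\tilde F$ belongs to the class, and (15) gives error at least $3\varepsilon$. Moreover $M=\Theta(N)$ and $\sigma^2/G^2=\Theta(U)$. By (4), the conditions used above hold for suitable $c$ and $C$. ∎

## Appendix E. Proof of Theorem 7

Take $M=1$, $F(x)=\frac\alpha2\|x\|^2$ and $x_0=(R,0)$, with $\alpha R^2=24\varepsilon$. In the convex case this equation defines $\alpha$. In the strongly convex case, take $\alpha=\lambda$ and let it define $R$. Either way, $1\le L/\alpha=\Theta(N)$.

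A point of error below $3\varepsilon$ has norm at most $R/2$. Work on $\mathcal E$, and put

$$S=\frac{4\sigma^2}{\alpha^2R^2}=\frac L\alpha\cdot\frac U6 .$$

*Part (a).* With the coefficients of Lemma 12 for $\phi=\bar\phi=\alpha$, each iterate has the form

$$\Big(R\big(1-\textstyle\sum_kc_k\big),\ -\alpha^{-1}\sum_kc_ke_k\Big),\qquad0\le c_k\le\alpha/L .$$

Convex combinations have the same form. If such a point has norm at most $R/2$, then $\sum_kc_k\ge\frac12$ and $\|\sum_kc_ke_k\|^2\le\sigma^2/S$. Lemma 5 with $K=L/\alpha$ gives $\mathsf C_T(U/6)\ge L/(800\alpha)$. By (4), this contradicts $\mathsf C_T(U)\le cN$.

*Part (b).* If $\|y_{j+1}\|\le R/2$, the first coordinate forces $\alpha\sum_{k\le j}h_k\ge\frac12$. Lemma 12 and Lemma 5 with $K=1$ give $\mathsf C_T(S)\ge1/800$. Since $S=\Theta(NU)$, this contradicts $\mathsf C_T(NU)\le c$. ∎

## Appendix F. Proof of Lemma 8 and Theorems 9–11

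Concavity of the logarithm gives

$$\min\{w,y\}\le\frac{w\log(1+y)}{\log(1+w)}\qquad(w>0,\ y\ge0).\tag{16}$$

It also gives $\Gamma(su,v)\le s\,\Gamma(u,v)$ for $s\ge1$.

**Proof of Lemma 8.** Put $w=\min\{u,v\}$, so that $\Gamma=uv\log(1+w)/w$.

(a) Use windows of length

$$m=1+\lceil v\log(1+w)\rceil\le4v\log(1+w)\le|J| .$$

The first weight of such a window is at most $1/(1+w)\le\frac12$, so the window is fresh. Every weight is at most $2/w$, so $n\ge w/2$. At least $|J|/(2m)$ such windows fit in $J$, and each contributes at least $w/(2u)$.

(b) For a window $I$, put $A=\sum_{t\in I\setminus\{0\}}a_t$. Its first weight is at least $e^{-2A}$, so $n(I)\le e^{4A}$.

Appending time $t$ to a window changes $1/n$ to $\beta_t^2/n+a_t^2$. Since $a_t\ge1/v$, this preserves the inequality $1/n\ge1/(2v)$, which holds for single times. Thus $n(I)\le2v$. By (16),

$$\min\{u,n(I)\}\le2+2\min\{w,e^{4A}-1\}\le2+\frac{8Aw}{\log(1+w)}.$$

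If $I$ is fresh and $0\notin I$, then $\frac12\ge b(I)\ge1-A$. In that case $2\le4Aw/\log(1+w)$. Divide by $u$ and sum over disjoint fresh windows, of which at most one contains $0$. ∎

**Proof of Theorem 9.**

*Upper bounds.* For (a) and (b), apply Theorems 2 and 3 with $u=384U$, together with Lemma 8(a).

For (c), apply Theorem 4 with $u=768U$, $r=\frac14$ and $\ell=\lceil\log_4(2\Delta_0/\varepsilon)\rceil$. Put $u_i=\max\{1,2^{i-\ell}u\}$. By Lemma 8(a), it suffices to take $|J_i|=\lceil512N\,\Gamma(u_i,V)\rceil$. Sum over $i$, using $\Gamma(u_i,V)\le(u_i+V)\log(1+V)$.

*Lower bounds.* For $u\ge1$,

$$\mathsf C_T(u)\le\frac2u+\frac{12T}{\Gamma(u,V)}.$$

This is Lemma 8(b) when $V\ge2$. When $V<2$, it follows from (4) and $\Gamma(u,V)\le3u$.

Theorems 6 and 7(a) now give $T=\Omega(N\Gamma(U,V))$. Theorem 7(b) gives $T=\Omega(\Gamma(NU,V))$. Both expressions equal $NU\log(1+V)$ when $U\ge V$. ∎

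**Proof of Theorem 10.** On $\mathcal E$, every time is a move. Indeed, suppose $t=0$ or $x_t\ne x_{t-1}$. Then $d_t$ contains $\xi_t(x_t)$, which is orthogonal to its other terms, so $d_t\ne0$.

All windows are therefore single times, with $n_k=1$. In Appendix C we then have $c_k=W_k-\beta W_{k+1}$, where $W_{j+1}=0$. Cauchy–Schwarz and (13) give

$$\frac14\le W_i+\frac1V\sum_{k=i+1}^jW_k\le\sqrt{\frac{1+(j-i)/V^2}S}.$$

So each use of Lemma 5 accounts for at least $V^2(S/16-1)$ iterations. To reach error below $3\varepsilon$, Appendix D requires $\Omega(N)$ disjoint uses with $S=\Theta(U)$. Appendix E requires one use with $S=\Theta(NU)$. ∎

**Proof of Theorem 11.**

*Upper bound.* If $U>V/4$, apply Theorem 2 and Lemma 8(a) with $u=256U$.

Otherwise, use $h_k=1/L$ and windows of length

$$m=1+\big\lceil\tfrac V2\log(1+16U)\big\rceil=O(1+\Gamma(U,V)).$$

Put $P=\beta^{2(m-1)}\le1/(1+16U)$. We have $b_k^2\le P$, and the first inequality of (9) gives $\mathbb E\|\nu_k\|^2\le\sigma^2(4P+(1-P)/V)$. Hence

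$$\mathbb E\|e_k\|^2\le\sigma^2\Big(\frac{4P}{1-P}+\frac1V\Big)\le\frac{\varepsilon^2}2 .$$

Smoothness gives $F(y_{k+1})\le F(y_k)-(\|g_k\|^2-\|e_k\|^2)/(2L)$. Over $\lceil4N\rceil$ windows, the average of $\mathbb E\|g_k\|^2$ is therefore at most $\varepsilon^2$.

*Lower bound.* Use the normalized instance of Appendix D, whose noise variance is $\sigma^2=\Theta(U)$. A successful rule must activate more than $M/2$ coordinates on some path in $\mathcal E$. This gives $T=\Omega(N)$, which suffices if $V<2$. Assume $V\ge2$ and fix such a path.

The normalized stepsizes are at most $\frac14$, so all coefficients of Lemma 12 lie in $[0,\frac12]$. By (8), $\langle e_k,e_l\rangle\ge0$. In each range of moves considered in Appendix D, the coefficients therefore satisfy $\sum_kc_k\ge\frac14$ and $\sum_kc_k^2\|e_k\|^2\le1$. Since

$$c_k\le\tfrac18c_k^2\|e_k\|^2+2\min\{1,\|e_k\|^{-2}\},$$

each range contributes at least $\frac1{16}$ to $\sum_k\min\{1,\|e_k\|^{-2}\}$.

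Let $Q_k=\|e_k\|^2/\sigma^2$. By (8), $Q_k\ge\beta^{2|I_k|}(1+Q_{k-1})$, so

$$\log(1+1/Q_k)\le\log(1+Q_k)-\log(1+Q_{k-1})+4|I_k|/V .$$

Each iteration multiplies the squared estimator error by $\beta^2$ and adds at most $2\sigma^2$, so $Q_k\le2V$. Sum the last display over $k$, and use (16) with $w=\sigma^2$:

$$\frac{M/2-1}{16}\log(1+\sigma^2)\le\log(1+2V)+\frac{4T}V .$$

The left side is $\Omega(NU)$, because $U\le C$. For $C'$ large enough, this gives $T=\Omega(NUV)$. Together with $T=\Omega(N)$ and $\Gamma(U,V)\le UV$, the claim follows. ∎
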